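# Bias Formulas for Proximal Inference with Flexible Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal inference adjusts for unmeasured confounding by solving an integral equation for a bridge function. Cobzaru et al. [1] computed the bias of linear bridge functions in a linear structural equation model (LSEM) with more confounders than proxies. We ask whether a flexible bridge function does better in that model. We derive the bias of polynomial bridge functions of every degree and dimension, along with its limit. When the proxies capture a fraction $r\in(0,1)$ of the variance of the treatment log-odds, flexibility strictly increases the bias of the additive linear estimator. The factor is less than $1/(1-r)$, and this bound is sharp. When $r>1$, the additive bias instead tends to zero. We also determine, outside a boundary case, when the integral equations are solvable. Whenever the linear estimator is biased, the outcome equation has either no solution or solutions giving every value of the effect. If both bridge equations are solvable and the outcome proxy is associated with treatment, the proximal g-formula is correct without any completeness assumption.

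## 1 Introduction

Proximal inference [2, 11] uses a negative control exposure and a negative control outcome to adjust for confounders that were not measured. Its completeness assumption asks these proxies to be rich relative to the confounders, which an analyst can rarely guarantee. Cobzaru et al. [1] quantified the bias that results when this fails, in a Gaussian LSEM with a logistic treatment. Huang and McCartan [7] later derived bias formulas for invalid proxies in a partially linear model.

Both papers study estimators that are linear in the proxies. In [1], flexible bridge models are suggested for practice, the true bridge function under a violation is left undetermined, and treatment bridge functions are deferred. It is therefore unclear how much of the reported bias belongs to proximal inference and how much to a misspecified linear model. The distinction matters because flexible estimators are now common [8, 10]. Their analyses assume that a bridge function exists, and the usual existence criterion is a Picard condition on singular values that are seldom available [2, 11]. Shen et al. [16] develop inference for inverse problems without solutions. We are not aware of earlier formulas for the causal bias of a flexible proximal estimator in the model of [1], or of an existence criterion for that model.

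In this paper, we provide both. Polynomial proximal estimators turn out to behave like ordinary adjustment for a single artificial covariate, which lets us compute their bias. The resulting amplification is related to that caused by adjusting for an instrument [3, 13], but here the variables stay fixed and only the degree of the model changes. The existence criterion is a comparison of two variances.

Section 2 reviews bridge functions and defines the estimators. Section 3 introduces the model. Section 4 gives the bias formulas, and Section 5 characterizes existence. Section 6 works out the two violations considered in [1], and Section 7 discusses implications and limitations. Proofs are in the appendices. Results of [1] are cited by their numbers in the arXiv version.

## 2 Proximal Identification and Estimation

### 2.1 Review of Definitions

Let $A$ be a binary treatment, $Y=Y(A)$ the outcome, $X$ the measured covariates, and $U$ the unmeasured confounders. Let $Z$ be the negative control exposure and $W$ the negative control outcome. The target is the average causal effect (ACE) $\psi=\mathbb E[Y(1)-Y(0)]$.

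An *outcome bridge function* $h$ and a *treatment bridge function* $q$ for arm $a$ are functions, square-integrable under the observed law in that arm, that satisfy

$$\mathbb E[Y-h(W,a,X)\mid Z,A=a,X]=0,\tag{1}$$

$$\mathbb E[1(A=a)\,q(Z,a,X)\mid W,X]=1.\tag{2}$$

Both equations involve only observed variables. Under the negative control assumptions and completeness, any solution of (1) satisfies the proximal g-formula $\mathbb E[Y(a)]=\mathbb E[h(W,a,X)]$ [2, 11].

### 2.2 Estimation via Polynomial Moment Restrictions

Let $\mathcal P_k$ denote the polynomials of total degree at most $k$, where $k\ge1$. We study the population values of two estimators.

1. The *interacted* estimator finds $h_{a,k}\in\mathcal P_k$ for each arm such that
$$\mathbb E\big[1(A=a)\{Y-h_{a,k}(W,X)\}f(Z,X)\big]=0\quad\text{for all }f\in\mathcal P_k.\tag{3}$$
Its bias is $\delta_k=\mathbb E[h_{1,k}(W,X)-h_{0,k}(W,X)]-\psi$.

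2. The *additive* estimator fits $b_aA+g(W,X)$ with $g\in\mathcal P_k$. Its instruments are $A$ and $f(Z-\theta_aA,X)$ for $f\in\mathcal P_k$, where $\theta_a$ is the effect of $A$ on $Z$. Its bias is $\delta_k^{\rm add}=b_a-\psi$.

For $k=1$, these are the estimators of Sections 4 and 5 of [1], respectively, and neither requires knowledge of $\theta_a$. For $k\ge2$, the additive estimator requires $\theta_a$ to be known, as it is when treatment does not affect $Z$.

## 3 Bias Settings

Let $\sigma(u)=1/(1+e^{-u})$. We use the LSEM of [1], allowing both arbitrary dimension and effect modification:

$$\begin{aligned}
\mathbb P(A=1\mid U,X,\epsilon)&=\sigma(S),\qquad S=\alpha_0+\alpha_u^TU+\alpha_x^TX,\\
Z&=\theta_0+\theta_aA+\theta_u^TU+\theta_x^TX+\epsilon_1,\\
W&=\mu_0+\mu_u^TU+\mu_x^TX+\epsilon_2,\\
Y(a)&=\gamma_0+\gamma_aa+(\gamma_u+a\gamma_{au})^TU+\gamma_x^TX+\epsilon_3.
\end{aligned}\tag{4}$$

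The vector $(U,X)$ is centered, nondegenerate and Gaussian. The errors are standard Gaussian and independent of each other and of $(U,X)$. Write $\Gamma=\operatorname{Var}(U\mid X)$.

**Assumption 1.** We have $\alpha_u\ne0$, the proxies $Z$ and $W$ have the same dimension, and $\theta_u^T\Gamma\mu_u$ is invertible.

This assumption is in force throughout. It allows $U$ to have arbitrarily more components than the proxies.

Put $\mathbf Z=(Z-\theta_aA,X)$ and $\mathbf W=(W,X)$. These vectors are jointly Gaussian with $S$, and $\operatorname{Cov}(\mathbf Z,\mathbf W)$ is invertible. Hence there is a unique affine function $T_W$ of $\mathbf W$ such that $S-T_W$ is centered and independent of $\mathbf Z$. Define $T_Z$ in the same way with the roles reversed. Then set

$$\begin{gathered}
s^2=\operatorname{Var}S,\qquad c=\operatorname{Cov}(T_W,T_Z)=\operatorname{Cov}(T_W,S)=\operatorname{Cov}(T_Z,S),\\
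r=c/s^2,\qquad t=s^2-c,\qquad \kappa_a=\operatorname{Cov}(Y(a),S-T_Z).
\end{gathered}$$

In terms of the coefficients of (4), with $\Pi=\Gamma-\Gamma\mu_u(\theta_u^T\Gamma\mu_u)^{-1}\theta_u^T\Gamma$,

$$t=\alpha_u^T\Pi\alpha_u,\qquad \kappa_a=\alpha_u^T\Pi(\gamma_u+a\gamma_{au}).$$

We interpret $r$ as the share of the variance of $S$ captured by the proxies and covariates, although it can be any real number. The parameter $\kappa_a$ measures the remaining confounding. If $U$ has the same dimension as the proxies, then $\Pi=0$, so $r=1$ and $\kappa_a=0$. When $\gamma_{au}=0$, we write $\kappa$ for the common value of $\kappa_0$ and $\kappa_1$.

Finally, let $p_j=\mathbb E[\sigma^{(j)}(S)]$, so that $p_0=\mathbb E[A]$. Let $\phi_t$ be the $\mathcal N(0,t)$ density. For $t\ge0$ write $F_t=F*\phi_t$, with $F_0=F$. In particular, $\sigma_t$ is the logistic-normal integral.

## 4 Bias Formulas for Polynomial Bridge Functions

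### 4.1 The Interacted Estimator

Suppose $0<r\le1$. Introduce an artificial covariate $V\sim\mathcal N(\alpha_0,c)$ with propensity scores $\pi_1=\sigma_t$ and $\pi_0=1-\sigma_t$. Let $P_{a,k}$ be the least squares projection onto polynomials of degree at most $k$ in $V$, with weight $\pi_a(V)$.

**Theorem 1.** *If $0<r\le1$, then (3) has a unique solution for every $k$, and*

$$\delta_k=\sum_{a=0,1}\kappa_a\,\mathbb E\Big[P_{a,k}\Big(\frac{\sigma_t'}{\pi_a}\Big)(V)\Big].$$

*As $k\to\infty$, the bias converges to*

$$\delta_\infty=\kappa_1\,\mathbb E\Big[\frac{\sigma_t'(V)}{\sigma_t(V)}\Big]+\kappa_0\,\mathbb E\Big[\frac{\sigma_t'(V)}{1-\sigma_t(V)}\Big].\tag{5}$$

The proof is in Appendix A.2. For $k=1$, the formula agrees with Theorem 3 of [1] in the setting of that theorem. At every degree, the dimensions and loadings enter only through $(\alpha_0,s,r,\kappa_0,\kappa_1)$.

**Remark 1.** Theorem 1 also covers polynomial treatment bridge functions. Let $q_{a,k}\in\mathcal P_k$ solve $\mathbb E[\{1(A=a)q_{a,k}(Z,X)-1\}f(W,X)]=0$ for all $f\in\mathcal P_k$. This system has the transposed matrix of (3), so its solution is unique. Moreover,

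$$\mathbb E[1(A=a)q_{a,k}Y]=\mathbb E[1(A=a)q_{a,k}h_{a,k}]=\mathbb E[h_{a,k}].$$

The weighting and doubly robust estimators of degree $k$ therefore also have bias $\delta_k$.

### 4.2 The Additive Estimator

Without effect modification, the additive estimator can be analyzed for every real $r$.

**Theorem 2.** *Let $\gamma_{au}=0$ and $D_k=p_0-\sum_{j=0}^kp_j^2c^j/j!$. Whenever $D_k\ne0$,*

$$\delta_k^{\rm add}=\kappa\,p_1/D_k.\tag{6}$$

*(i) If $|r|\le1$, then $\delta_k^{\rm add}$ converges to*

$$\delta_\infty^{\rm add}=\frac{\kappa\,p_1}{\mathbb E[\sigma(S)\{1-\sigma(S')\}]},$$

*where $S'$ has the law of $S$ and is jointly Gaussian with it, with correlation $r$.*

*(ii) If $r>1$, then $\delta_k^{\rm add}\to0$.*

*(iii) If $r<-1$, then $\liminf_k|\delta_k^{\rm add}|=0$. If also $\alpha_0=0$, then $\delta_k^{\rm add}\to0$.*

The proof is in Appendix A.3. The case $k=1$ of (6) is Theorem 6 of [1] in different coordinates.

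### 4.3 Comparison of Flexible and Linear Estimators

**Theorem 3.** *Let $\gamma_{au}=0$, $\kappa\ne0$ and $0<r<1$. Then*

$$\frac1{1+s^2/4}<\frac{\delta_1^{\rm add}}{\kappa}\le\frac{\delta_2^{\rm add}}{\kappa}\le\cdots<\frac{\delta_\infty^{\rm add}}{\kappa}<\frac{\delta_\infty}{\kappa}<1.\tag{7}$$

*In addition,*

$$\frac{\delta_\infty}{\kappa}<\frac1{1-r}\cdot\frac{p_1}{p_0(1-p_0)}<\frac1{1-r}\cdot\frac{\delta_1^{\rm add}}{\kappa}.\tag{8}$$

*For each $r$, the supremum of $\delta_\infty/\delta_1^{\rm add}$ over $(\alpha_0,s)$ equals $1/(1-r)$. If $\alpha_0=0$, then $\delta_1=\delta_1^{\rm add}$, so the same comparisons hold for the interacted linear estimator.*

The proof is in Appendix B. In this regime, none of the bias of the additive linear estimator is removed by relaxing linearity. It is the least biased of the estimators in (7).

## 5 Existence of Bridge Functions

Convergence in Theorem 1 does not mean that the polynomials approach a solution of (1). Solvability is governed by

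$$\Lambda_W=\operatorname{Var}\mathbb E[S\mid\mathbf W]-\operatorname{Var}T_W,\qquad \Lambda_Z=\operatorname{Var}\mathbb E[S\mid\mathbf Z]-\operatorname{Var}T_Z.$$

For scalar proxies without covariates, $\Lambda_W<0$ means that

$$|\operatorname{Corr}(\mathbf Z,W)\operatorname{Corr}(W,S)|<|\operatorname{Corr}(\mathbf Z,S)|.$$

**Theorem 4.** *Fix an arm $a$.*

*(i) If $\Lambda_W<0$, then (1) has a solution if and only if $\kappa_a=0$. In that case the solution is unique and affine, and $\mathbb E[h(W,a,X)]=\mathbb E[Y(a)]$.*

*(ii) If $\Lambda_Z<0$, then (2) has a solution if and only if $r=1$. In that case the solution is unique.*

*(iii) If $\Lambda_W>0$, then for every real number $v$, equation (1) has a solution with $\mathbb E[h(W,a,X)]=v$. If $\Lambda_Z>0$, then (2) has infinitely many solutions.*

The proof is in Appendix C. By parts (i) and (iii), when $\Lambda_W\ne0$ the nonparametric proximal g-formula is either correct or fails to define a number. The two criteria are also linked.

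**Lemma 1.** *If $r\ge1$, then $\Lambda_W<0$ and $\Lambda_Z<0$. If $W$ and $A$ are dependent given $X$, then $\Lambda_W+\Lambda_Z<0$.*

**Corollary 4.1.** *Suppose that $W$ and $A$ are dependent given $X$, and that (1) and (2) are solvable in both arms. Then the outcome bridge function is unique and affine, and the proximal g-formula identifies the ACE, whatever the dimension of $U$.*

Indeed, if $\Lambda_W\ge0$, then Lemma 1 gives $\Lambda_Z<0$. Theorem 4(ii) then forces $r=1$, and Lemma 1 gives $\Lambda_W<0$, a contradiction. So Theorem 4(i) applies.

Every hypothesis of the corollary concerns the observed distribution. In unrestricted models, solvability of both observed equations does not identify the effect [8, Appendix A]. Within the LSEM, it replaces completeness.

**Remark 2.** Approximate solvability carries no such guarantee. If $\Lambda_Z<0$ and $r\ne1$, then for every real $v$ there are functions $h$ with $\mathbb E[h(W,a,X)]=v$ whose residual in (1) is arbitrarily small in $L^2$ (Appendix C.5). The limit (5) thus reflects the choice of polynomials, and other regularization schemes need not share it.

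## 6 Examples

We now take scalar proxies, no covariates, $U\sim\mathcal N(0,I_2)$ and $\gamma_{au}=0$. All coefficients not set to zero below are assumed nonzero.

### 6.1 Completeness Violation: An Extra Common Cause of the Negative Controls

Let $\alpha_{u2}=\gamma_{u2}=0$. Then

$$r=\frac{\theta_{u1}\mu_{u1}}{\theta_{u1}\mu_{u1}+\theta_{u2}\mu_{u2}},\qquad \kappa=\alpha_{u1}\gamma_{u1}(1-r),\qquad \delta_{\rm unadj}=\frac{\kappa}{1-r}\cdot\frac{p_1}{p_0(1-p_0)},$$

where $\delta_{\rm unadj}$ is the bias of the difference in means.

**Same sign of $\theta_{u1}\mu_{u1}$ and $\theta_{u2}\mu_{u2}$.** This is exactly the case $0<r<1$. By Theorem 3,

$$|\delta_1^{\rm add}|<|\delta_\infty^{\rm add}|<|\delta_\infty|<|\delta_{\rm unadj}|.$$

The advantage over the unadjusted estimator, proved for linear bridge functions in Theorem 4(i) of [1], therefore survives in the flexible limit. It can, however, be arbitrarily small. Along the sequence used to prove sharpness, $\delta_1^{\rm add}/\delta_{\rm unadj}\to1-r$, while $\delta_\infty/\delta_{\rm unadj}\to1$.

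For balanced treatment ($\alpha_0=0$) and strong selection ($s\to\infty$), Theorem 2 gives closed forms, since $cp_1^2\to r/2\pi$ and $\mathbb E[\sigma(S)\{1-\sigma(S')\}]\to(\arccos r)/2\pi$.

| Fraction of unadjusted bias remaining | Formula | $r=0.5$ | $r=0.9$ | $r=0.99$ |
|---|---|---|---|---|
| Linear | $\dfrac{\pi(1-r)}{\pi-2r}$ | 0.733 | 0.234 | 0.027 |
| Additive, $k\to\infty$ | $\dfrac{\pi(1-r)}{2\arccos r}$ | 0.750 | 0.348 | 0.111 |

In this regime, a small violation costs the linear estimator a bias of order $1-r$, and the flexible one a bias of order $\sqrt{1-r}$.

**Different signs.** If $-1<\theta_{u2}\mu_{u2}/(\theta_{u1}\mu_{u1})<0$, then $r>1$. This range contains the pole $D_1=0$, near which the linear bias is unbounded. Yet the additive bias tends to zero with the degree throughout the range.

**Existence.** Here $\Lambda_W<0$ if and only if $|r|>\mu_{u1}^2/(1+\|\mu_u\|^2)$. The experiments in Section 6.1.1 of [1] use $\theta_{u1}=1$, $\mu_{u1}=1/2$ and $\mu_{u2}/\theta_{u2}\ge1/2$. For these values,

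$$r\ge\frac1{1+4\mu_{u2}^2}>\frac1{5+4\mu_{u2}^2}=\frac{\mu_{u1}^2}{1+\|\mu_u\|^2},$$

so no outcome bridge function exists. The same holds with their effect modification, since both $\kappa_a$ remain nonzero.

### 6.2 Partial $U$-relevance

Let $\theta_{u2}=\mu_{u2}=0$. Then $r=\alpha_{u1}^2/\|\alpha_u\|^2\in(0,1)$ and $\kappa=\alpha_{u2}\gamma_{u2}$, so Theorem 3 always applies. Moreover,

$$\Lambda_W=\alpha_{u1}^2\Big(\frac{\mu_{u1}^2}{1+\mu_{u1}^2}-\frac{1+\mu_{u1}^2}{\mu_{u1}^2}\Big)<0,$$

and likewise $\Lambda_Z<0$. Section 4.2.2 of [1] leaves the true outcome bridge function in this setting undetermined. Theorem 4 shows that there is none, and that there is no treatment bridge function either.

## 7 Discussion

When proxies capture only part of the confounding, enlarging the bridge model can make proximal inference more biased. Under the conditions of Theorem 3, the inflation is at most $\min\{1+s^2/4,\,1/(1-r)\}$. This supports applying the linear sensitivity formulas of [1] to polynomial estimators when selection is moderate. When selection is strong, formula (5) should be used instead, and it needs only one-dimensional integrals. Stability of an estimate as the degree increases is also not evidence of validity, because the estimates can converge to a wrong value when no bridge function exists.

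Our results have limitations. They concern population values, and we have not analyzed the variance of high-degree estimators. Theorem 2(ii) and Corollary 4.1 exploit the Gaussian and logistic forms, so they should not be read as general robustness properties. We have not determined the limit of the interacted estimator for $r\notin(0,1]$. Theorem 4 also leaves the boundaries $\Lambda_W=0$ and $\Lambda_Z=0$ unclassified, although Corollary 4.1 does not exclude them by assumption.

# Appendices

## A Bias Computations

### A.1 Two identities

Let $h_a^\circ$ be the affine function of $\mathbf W$ for which $R_a=Y(a)-h_a^\circ$ is centered and independent of $\mathbf Z$. Since $S-T_Z$ is independent of $\mathbf W$,

$$\operatorname{Cov}(R_a,S)=\operatorname{Cov}(R_a,S-T_Z)=\kappa_a.$$

Stein's lemma, applied conditionally on $\mathbf Z$, gives

$$\mathbb E[R_a\sigma(S)\mid\mathbf Z]=\kappa_a\,\mathbb E[\sigma'(S)\mid\mathbf Z].\tag{9}$$

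For a Gaussian vector $G$, put $\mathcal E_\lambda(G)=\exp\{\lambda^T(G-\mathbb EG)-\tfrac12\lambda^T\operatorname{Var}(G)\lambda\}$. Its derivatives in $\lambda$ at $0$ of order at most $k$ form the Hermite basis of $\mathcal P_k$. The mean of a polynomial is its constant coefficient in this basis. For bounded $F$, exponential tilting gives

$$\mathbb E[\mathcal E_\lambda(\mathbf Z)\mathcal E_\mu(\mathbf W)F(S)]
=e^{\lambda^T\operatorname{Cov}(\mathbf Z,\mathbf W)\mu}\;\mathbb E\big[F\big(S+\lambda^T\operatorname{Cov}(\mathbf Z,S)+\mu^T\operatorname{Cov}(\mathbf W,S)\big)\big].\tag{10}$$

The right side does not involve $\operatorname{Var}\mathbf Z$ or $\operatorname{Var}\mathbf W$. This is a form of the classical fact that additive measurement error acts triangularly on polynomials [6].

### A.2 Proof of Theorem 1

Consider arm 1. Since $\mathcal P_k$ is translation invariant, we may use $\mathbf Z$ in place of $(Z,X)$ in (3). Write $h_{1,k}=h_1^\circ+g$. By (9), equation (3) becomes

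$$\mathbb E\big[f(\mathbf Z)\{g(\mathbf W)\sigma(S)-\kappa_1\sigma'(S)\}\big]=0\quad\text{for all }f\in\mathcal P_k,\tag{11}$$

and the bias in this arm is $\mathbb E[g(\mathbf W)]$.

Change coordinates affinely so that $T_W$ and $T_Z$ are the first coordinates of $\mathbf W$ and $\mathbf Z$. Because $c\ne0$ and the cross-covariance is invertible, the other coordinates can be chosen so that $\operatorname{Cov}(\mathbf Z,\mathbf W)=\operatorname{diag}(c,1,\dots,1)$. The definitions of $T_W$ and $T_Z$ then give $\operatorname{Cov}(\mathbf Z,S)=\operatorname{Cov}(\mathbf W,S)=(c,0,\dots,0)^T$.

The same cross-covariances and the same law of $S$ arise from

$$\mathbf Z^*=\mathbf W^*=(V,N),\qquad S^*=V+\sqrt t\,N_0,$$

where $N$ and $N_0$ are standard Gaussian and $V,N,N_0$ are independent. By (10), system (11) has the same coefficients in the Hermite bases for the original and starred variables. The means of the solutions therefore agree. The starred system is

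$$\mathbb E\big[f(V,N)\{g(V,N)\sigma_t(V)-\kappa_1\sigma_t'(V)\}\big]=0\quad\text{for all }f\in\mathcal P_k.$$

This is a weighted least squares problem with a positive definite matrix. Since $\mathbb E[f(V,N)\mid V]$ is a polynomial of degree at most $k$, its solution is $g=\kappa_1P_{1,k}(\sigma_t'/\sigma_t)(V)$.

In arm 0, replacing $\sigma$ by $1-\sigma$ gives $g=-\kappa_0P_{0,k}(\sigma_t'/\pi_0)(V)$. Subtracting the two arms gives the formula for $\delta_k$.

For the limit, note that $f_a=\sigma_t'/\pi_a$ lies in $(0,1)$. Polynomials are dense in $L^2$ of a measure with Gaussian tails, so $\mathbb E[\pi_a(P_{a,k}f_a-f_a)^2]\to0$. Jensen's inequality gives $1/\pi_a(v)\le1+e^{|v|+t/2}$, so $\mathbb E[1/\pi_a(V)]<\infty$. By Cauchy–Schwarz, $\mathbb E|P_{a,k}f_a-f_a|\to0$. ∎

### A.3 Proof of Theorem 2

We have $Y=\psi A+h_0^\circ+R_0$. Write the fitted function as $(\psi+\delta)A+h_0^\circ+g$, so that the residual is $R_0-\delta A-g$.

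By (10) with $F=1$, the pairing $(f,g)\mapsto\mathbb E[f(\mathbf Z)g(\mathbf W)]$ on $\mathcal P_k$ is nondegenerate. Since $R_0$ is centered and independent of $\mathbf Z$, the polynomial moment conditions give $g=-\delta g_k$. Here $g_k$ is the unique element of $\mathcal P_k$ with $\mathbb E[f(\mathbf Z)\{g_k-\sigma(S)\}]=0$ for all $f\in\mathcal P_k$.

Let $H_j=\partial_\mu^j\mathcal E_\mu(T_W)|_{\mu=0}$. Identity (10) yields

$$\mathbb E[\mathcal E_\lambda(\mathbf Z)H_j]=\{\lambda^T\operatorname{Cov}(\mathbf Z,S)\}^j,\qquad \mathbb E[\sigma(S)H_j]=c^jp_j.$$

Comparing Taylor coefficients in $\lambda$ with those of $\mathbb E[\mathcal E_\lambda(\mathbf Z)\sigma(S)]$ shows that $g_k=\sum_{j\le k}p_jH_j/j!$. By (9), the moment condition for the instrument $A$ now reads $\kappa p_1-\delta D_k=0$. This proves (6).

The numbers $\beta_j=s^jp_j/\sqrt{j!}$ are the orthonormal Hermite coefficients of $x\mapsto\sigma(\alpha_0+sx)$, and $D_k=p_0-\sum_{j\le k}\beta_j^2r^j$. For $|r|\le1$, Mehler's formula gives $\sum_j\beta_j^2r^j=\mathbb E[\sigma(S)\sigma(S')]$. This proves (i).

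Suppose that $\sum_j\beta_j^2r^j$ converged for some $r>1$. Then $\sigma(\alpha_0+sx)$ would be the image of a square-integrable function under the Mehler kernel with correlation $r^{-1/2}$. It would therefore extend to an entire function, whereas $\sigma$ has poles. So the radius of convergence is exactly 1.

It follows that $D_k\to-\infty$ for $r>1$, and that $D_k$ is unbounded for $r<-1$. If $\alpha_0=0$, then $\beta_j=0$ for even $j\ge2$, so $D_k\to+\infty$ for $r<-1$. ∎

## B Comparison of Biases

### B.1 A monotonicity property of the logistic-normal integral

Let $t>0$ and $J=\sigma_t'/\{\sigma_t(1-\sigma_t)\}$, so that $\delta_\infty=\kappa\,\mathbb E[J(V)]$ when $\gamma_{au}=0$.

**Lemma 2.** *The function $J$ is even, less than 1, and strictly increasing on $(0,\infty)$.*

*Proof.* Evenness follows from $\sigma_t(-v)=1-\sigma_t(v)$. Strict Jensen's inequality applied to $\sigma'=\sigma(1-\sigma)$ gives $J<1$.

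Put $Q(u)=u^2/2t+\log\{2\cosh(u/2)\}$ and $K(\lambda)=\log\int e^{\lambda u-Q(u)}du$. Then

$$\sigma_t(v)=\phi_t(v)e^{K(v/t+1/2)},\qquad 1-\sigma_t(v)=\phi_t(v)e^{K(v/t-1/2)}.\tag{12}$$

Since $J$ is the derivative of $\operatorname{logit}\sigma_t$,

$$t^2J'(v)=K''(v/t+\tfrac12)-K''(v/t-\tfrac12).$$

As $K''$ is even, it suffices to show that $K'''(\lambda)>0$ for $\lambda>0$. This is a reversed Griffiths–Hurst–Sherman inequality (see [4]), and we prove it directly.

Let $f$ be the density proportional to $e^{\lambda u-Q(u)}$, and let $m>0$ be its mean. The function $Q''=1/t+\sigma'$ is even and strictly decreasing in $|u|$. Hence $\log\{f(m+u)/f(m-u)\}$ is strictly convex on $u>0$, because its second derivative is $Q''(m-u)-Q''(m+u)>0$. It also vanishes at $0$.

Since $\int_0^\infty u\{f(m+u)-f(m-u)\}du=0$, the difference in braces must be negative on some interval $(0,u_0)$ and positive afterwards. Therefore

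$$K'''(\lambda)=\int_0^\infty u(u^2-u_0^2)\{f(m+u)-f(m-u)\}\,du>0.\qquad∎$$

### B.2 Proof of Theorem 3

**The chain (7).** The terms $\beta_j^2r^j$ are nonnegative and infinitely many are positive. Thus $D_k$ decreases to a limit that it never attains, namely $\mathbb E[\pi_1(V)\pi_0(V)]>0$. Since $p_1=\mathbb E[\sigma_t'(V)]$,

$$\frac{\delta_\infty^{\rm add}}{\kappa}=\frac{\mathbb E[J(V)\pi_1(V)\pi_0(V)]}{\mathbb E[\pi_1(V)\pi_0(V)]}.$$

The weight $\pi_1\pi_0$ strictly decreases in $|v|$, while $J$ strictly increases. Chebyshev's association inequality shows that this ratio is less than $\mathbb E[J(V)]$, which is less than 1.

For the first inequality in (7), the Gaussian Poincaré inequality and $\sigma'\le1/4$ give

$$D_1<p_0(1-p_0)=p_1+\operatorname{Var}\sigma(S)\le p_1(1+s^2/4).$$

**The bound (8).** We use the monotonicity argument behind bias attenuation results such as [12]. In the starred model of Appendix A.2, draw $A$ with probability $\sigma(S^*)$ and put $m_a(v)=\mathbb E[S^*\mid V=v,A=a]$. By (12),

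$$m_1(v)=K'(v/t+\tfrac12),\qquad m_0(v)=K'(v/t-\tfrac12).$$

Both functions are strictly increasing, and $m_1-m_0=tJ$. Since $\sigma_t$ is strictly increasing,

$$t\,\mathbb E[J(V)]<\mathbb E[m_1(V)\mid A=1]-\mathbb E[m_0(V)\mid A=0]=\frac{s^2p_1}{p_0(1-p_0)}.$$

Dividing by $t=s^2(1-r)$ and using $D_1<p_0(1-p_0)$ proves (8).

**Sharpness.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $r$ and $\zeta>0$, put $\alpha_0=-\zeta s$, and let $s\to\infty$. These parameters are attainable in Section 6.1. Then $sp_1\to\varphi(\zeta)$ and $p_0\to\Phi(-\zeta)$, so

$$\frac{s\,\delta_1^{\rm add}}{\kappa}\to\frac{\varphi(\zeta)}{\Phi(\zeta)\Phi(-\zeta)-r\varphi(\zeta)^2}.$$

The right side is $\zeta(1+o(1))$ as $\zeta\to\infty$.

Also, $\sqrt t\,J(\sqrt t\,x)\to\varphi(x)/\{\Phi(x)\Phi(-x)\}\ge|x|$. The law of $V/\sqrt t$ does not depend on $s$ and has mean $-\zeta/\sqrt{1-r}$. Fatou's lemma gives $\liminf s\,\delta_\infty/\kappa\ge\zeta/(1-r)$. Letting $\zeta\to\infty$ proves sharpness.

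**Balanced treatment.** If $\alpha_0=0$, the normal equations for $P_{1,1}(\sigma_t'/\sigma_t)=b_0+b_1V$ are

$$b_0/2+cp_1b_1=p_1,\qquad cp_1b_0+cb_1/2=0.$$

Thus $b_0=p_1/(2D_1)$. Arm 0 contributes the same amount by symmetry, so $\delta_1=\kappa p_1/D_1$. ∎

## C Existence of Bridge Functions

### C.1 Proof of Lemma 1

The independent errors and $\alpha_u\ne0$ ensure that $\operatorname{Var}(S\mid\mathbf W)>0$ and $\operatorname{Var}(S\mid\mathbf Z)>0$. If $r\ge1$, Cauchy–Schwarz gives

$$\operatorname{Var}T_W\ge c^2/s^2\ge s^2>\operatorname{Var}\mathbb E[S\mid\mathbf W].$$

The same argument applies to $Z$.

Next, $\mathbb E[S\mid\mathbf W]=\mathbb E[T_Z\mid\mathbf W]$ and $\mathbb E[S\mid\mathbf Z]=\mathbb E[T_W\mid\mathbf Z]$. Hence

$$\Lambda_W+\Lambda_Z=-\operatorname{Var}(T_Z\mid\mathbf W)-\operatorname{Var}(T_W\mid\mathbf Z).$$

If this vanishes, then $T_Z$ does not involve $\epsilon_1$ and so depends only on $X$. In that case $W$ is independent of $S$, and hence of $A$, given $X$. ∎

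### C.2 Reduction to one dimension

Replacing $S$ by $-S$ exchanges the arms and preserves $t$, $\Lambda_W$ and $\Lambda_Z$, so we treat arm 1. By (9), $h_1^\circ+g$ solves (1) if and only if

$$\mathbb E[g(\mathbf W)\sigma(S)-F(S)\mid\mathbf Z]=0,\qquad \mathbb E[g(\mathbf W)^2\sigma(S)]<\infty,\tag{13}$$

with $F=\kappa_1\sigma'$. Equation (2) is (13) with $F=1$ and with $\mathbf Z$ and $\mathbf W$ exchanged. It therefore suffices to study (13) for both choices of $F$, assuming $\Lambda=\Lambda_W\ne0$.

Put $T=T_W$ and

$$\Delta=S-T,\qquad \nu=\operatorname{Var}\Delta,\qquad d=\operatorname{Cov}(T,\Delta),\qquad \omega=\operatorname{Var}\mathbb E[\Delta\mid\mathbf W].$$

Then

$$t=\nu+d,\qquad \Lambda=\omega+2d,\qquad 0<\omega<\nu.$$

Here $\nu-\omega=\operatorname{Var}(S\mid\mathbf W)>0$, and $\omega=0$ would force $d=0$ and hence $\Lambda=0$. Define

$$\xi=\mathbb E[\Delta\mid\mathbf W]/\omega,\qquad \ell=\operatorname{Cov}(\mathbf W,\Delta),\qquad L=\mathbf W-\ell\xi,\qquad \eta=\xi-\Delta/\nu.$$

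We have $\operatorname{Var}\xi=1/\omega$ and $\operatorname{Cov}(\xi,\Delta)=1$. Computing covariances shows that $L$, $\eta$ and $\Delta$ are independent, and that $\operatorname{Var}\eta=1/\omega-1/\nu>0$. Also $T=\bar T+d\xi$, where $\bar T$ is an affine function of $L$.

The pair $(L,\eta)$ carries the same information as $L+\ell\eta=\mathbf W-\ell\Delta/\nu$, whose $X$-component is $X$. Given $\mathbf Z$, its other component is Gaussian with a fixed covariance. For fixed $X$, the mean of that component is an invertible affine function of $Z-\theta_aA$.

Since $\Delta$ is independent of $(L,\eta,\mathbf Z)$, completeness of the normal location family shows that the equation in (13) is equivalent to

$$\mathbb E[g(\mathbf W)\sigma(S)-F(S)\mid L,\eta]=0.\tag{14}$$

We will also use the following fact. For $t>0$, the function $\sigma_t$ is entire and satisfies $|\sigma_t(x+iy)|\le e^{y^2/2t}$. It has a complex zero. Otherwise Hadamard's factorization theorem would make $\log\sigma_t$ a polynomial, which is impossible because $\sigma_t$ is nonconstant and tends to 1 at $+\infty$.

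### C.3 The case $\Lambda<0$: proof of Theorem 4(i) and (ii)

The obstruction is that Gaussian smoothing produces entire functions. Stefanski [17] used this observation to rule out unbiased estimators of the logistic function.

Put $b=-d$, so that $b>\omega/2>0$. Let $g$ solve (13). Fix $L$ outside a null set and regard $g$ as a function of $T$. Given $L$, the variance of $T$ is $b^2/\omega$, and $\mathbb E[\sigma(S)\mid\mathbf W]\ge C^{-1}e^{-C|T|}$ for a constant $C$ depending on $L$. Cauchy–Schwarz then gives

$$\int|g(w)|e^{-w^2/2v}\,dw<\infty\quad\text{for all }0<v<2b^2/\omega.\tag{15}$$

This range contains both $b$ and $b^2/\nu$ in its interior. In particular, $G=g*\phi_b$ is entire.

With $x=\bar T-b\eta$, equation (14) says that for almost every real $x$,

$$\mathbb E\big[g(x-b\Delta/\nu)\,\sigma(x+t\Delta/\nu)-F(x+t\Delta/\nu)\big]=0.\tag{16}$$

We claim that

$$G\,\sigma_t=F_t\quad\text{on }\mathbb R,\tag{17}$$

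with a suitable definition of $\sigma_t$ and $F_t$ when $t<0$.

**Proof of (17) for $t\ge0$.** Average (16) over $x=z+M$, where $M\sim\mathcal N(0,tb/\nu)$ is independent of $\Delta$. Since $\nu=t+b$, the arguments of $g$ and $\sigma$ become independent, with laws $\mathcal N(z,b)$ and $\mathcal N(z,t)$. Fubini's theorem applies by (15) and gives (17). For $t=0$ no averaging is needed, and continuity removes the null set.

**Proof of (17) for $t<0$.** Put $\rho=-t/b\in(0,1)$, so that $\nu=b(1-\rho)$. Substitute $w=x-b\Delta/\nu$ and $\lambda=(1-\rho)x/b$ in (16). Using (15) for continuity in $\lambda$, we obtain

$$\int\{g(w)\sigma(\rho w+b\lambda)-F(\rho w+b\lambda)\}\,e^{-(1-\rho)w^2/2b+\lambda w}\,dw=0\quad\text{for all real }\lambda.\tag{18}$$

For $u<0$, expand $\sigma(u)=\sum_{j\ge0}a_je^{ju}$ and $F(u)=\sum_{j\ge0}f_je^{ju}$. Here $a_0=0$, $a_j=(-1)^{j-1}$ for $j\ge1$, and $|f_j|\le C(1+j)$. Define the entire functions

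$$\sigma_t(z)=\sum_ja_je^{jz+j^2t/2},\qquad F_t(z)=\sum_jf_je^{jz+j^2t/2}.$$

As for $t\ge0$, we have $F_t=\kappa_1\sigma_t'$ or $F_t=1$, according to the choice of $F$.

Fix a cutoff $w_0$, and choose $\lambda_0<0$ with $\rho w_0+b\lambda_0\le-1$. For real $\lambda\le\lambda_0$, expand the part of (18) over $w\le w_0$, and substitute $u=w+jb$ in the $j$th term. That part becomes

$$\sum_j\int_{u\le w_0+jb}I_j(u)e^{\lambda u}du,\qquad
I_j(u)=e^{\rho u^2/2b+j^2t/2}\{a_jg(u-jb)-f_j\}e^{-(u-jb)^2/2b}.$$

Undoing the substitution and using (15) shows that, for $\lambda\le\lambda_0$,

$$\sum_j\int_{u\le w_0+jb}|I_j(u)|e^{\lambda u}du\le C\sum_j(1+j)e^{-j}\int(1+|g(w)|)e^{-\nu w^2/2b^2+\lambda w}dw\le Ce^{C\lambda^2}.\tag{19}$$

Let $I=\sum_jI_j$ and

$$B(\lambda)=\int_{u\le w_0}I(u)e^{\lambda(u-w_0)}\,du.$$

By (19), $B$ is entire, is bounded on $\operatorname{Re}\lambda\ge\lambda_0$, and satisfies $|B(\lambda)|\le Ce^{C(\operatorname{Re}\lambda)^2}$.

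For real $\lambda\le\lambda_0$, equation (18) expresses $-e^{\lambda w_0}B(\lambda)$ as the sum of two remainders. One is the part of (18) over $w>w_0$. The other is the sum of the integrals of $I_je^{\lambda u}$ over $w_0<u\le w_0+jb$. Comparison with $\lambda=\lambda_0$ shows that both are $O(e^{\lambda w_0})$. So $B$ is bounded on the real axis.

We now use Hardy's argument [5]. On the first quadrant, with $\lambda=\lambda_1+i\lambda_2$, the function $B(\lambda)e^{i\varepsilon\lambda^2}$ has modulus $|B(\lambda)|e^{-2\varepsilon\lambda_1\lambda_2}$. It is bounded, uniformly in $\varepsilon>0$, on the real axis and on the region $2\varepsilon\lambda_2\ge C\lambda_1$. The remaining sector has opening less than $\pi/2$, and the function has order at most 2. The Phragmén–Lindelöf theorem extends the bound to that sector.

Let $\varepsilon\to0$, and treat the other quadrants by reflection. This shows that $B$ is bounded, hence constant. Since $B(\lambda)\to0$ as $\lambda\to+\infty$, we get $B=0$. By uniqueness of Laplace transforms, and because $w_0$ was arbitrary, $I=0$ almost everywhere.

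Finally, multiply $I(u)$ by $(2\pi b)^{-1/2}\exp\{-\rho u^2/2b+uz/b-z^2/2b\}$ and integrate over $u$. Termwise integration is justified by (15) and $t<0$. It gives

$$\sum_je^{jz+j^2t/2}\{a_jG(z)-f_j\}=0,$$

which is (17).

For $t<0$, the function $\sigma_t$ again has a zero. Indeed, $\sigma_t(z)=e^z\Theta(e^z)$, where $\Theta$ is entire of order zero, is not a polynomial, and has $\Theta(0)\ne0$. Such a function has infinitely many zeros.

**Conclusion.** If $t\ne0$, then (17) extends to $\mathbb C$. At a zero of $\sigma_t$, the left side vanishes to at least the order of $\sigma_t$. This excludes $F_t=1$, and it excludes $F_t=\kappa_1\sigma_t'$ unless $\kappa_1=0$.

If $t=0$ and $F=\kappa_1\sigma'$, then $G=\kappa_1(1-\sigma)$, which is entire only if $\kappa_1=0$. If $t=0$ and $F=1$, then $g=1+e^{-T-b/2}$ is square-integrable and solves (16).

If $F=0$, then (17) gives $G=0$, and hence $g=0$. This proves uniqueness in both parts. It also shows that $h_1^\circ$, which has mean $\mathbb E[Y(1)]$, is the only outcome bridge function when $\kappa_1=0$. ∎

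### C.4 The case $\Lambda>0$: proof of Theorem 4(iii)

Here $t>0$ by Lemma 1. We need vertical lines on which division by $\sigma_t$ is controlled. The functional equations below reflect the connection between $\sigma_t$ and the Mordell integral [14].

**Lemma 3.** *There is a constant $C$ such that each interval $[n,n+1]$, $n\in\mathbb Z$, contains a point $x_n$ satisfying*

$$\frac{1+|\sigma_t'(x_n+iy)|}{|\sigma_t(x_n+iy)|}\le\exp\{C(1+|n|)\log(2+|n|)+C|y|\}\quad\text{for all real }y.$$

*Proof.* By conjugation it suffices to take $z=x+iy$ with $y\ge0$. Let $n_y$ be an integer nearest to $y/2\pi$. Shifting the contour in $\int\sigma(u)\phi_t(z-u)du$ by $2\pi i n_y$ gives

$$\sigma_t(z)=\sigma_t(z-2\pi i n_y)+2\pi i\sum_{j=0}^{n_y-1}\phi_t\big(z-(2j+1)\pi i\big).\tag{20}$$

The first term is bounded by $e^{\pi^2/2t}$. The $j$th summand has modulus proportional to $\exp\{((y-(2j+1)\pi)^2-x^2)/2t\}$. With $E(z)=1+e^{(y^2-x^2)/2t}$, equation (20) and Cauchy's estimate give

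$$|\sigma_t(z)|+|\sigma_t'(z)|\le e^{C(1+|z|)}E(z).\tag{21}$$

For a large constant $C_0$ and $y\ge|x|+C_0$, the term $j=0$ in (20) exceeds twice the sum of the moduli of the other terms. In that region $|\sigma_t(z)|\ge e^{-C(1+|z|)}E(z)$, and the claim holds for every $x$.

For the remaining region, use the identity

$$\sigma_t(z)+e^{-z+t/2}\sigma_t(z-t)=1,$$

which follows from $\sigma(u)(1+e^{-u})=1$. For each integer $0\le j\le|n|+C_0+1$, it provides a point $z_j\in\{n+ij,\,n+ij-t\}$ with $|\sigma_t(z_j)|\ge e^{-C(1+|n|)}$. The discs of radius $R=t+2$ about these points cover the remaining part of the strip $n\le x\le n+1$. By (21), $|\sigma_t|\le e^{C(1+|n|)}$ on the concentric discs of radius $2eR$.

We apply the minimum modulus theorem [9, Lecture 11]. It states that if $f$ is analytic on $|z|\le2eR$ and $|f(0)|=1$, then for small $\varepsilon>0$,

$$\log|f(z)|\ge-\log(15e^3/\varepsilon)\,\log\max_{|w|\le2eR}|f(w)|$$

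on $|z|\le R$, outside discs whose radii sum to at most $\varepsilon R$.

Apply this to $\sigma_t(z_j+\cdot)/\sigma_t(z_j)$ for each $j$, with $\varepsilon$ a small multiple of $1/(1+|n|)$. The diameters of all the exceptional discs then sum to less than 1, so some line $x=x_n$ in the strip avoids them. On the relevant part of that line, $\log|\sigma_t|\ge-C(1+|n|)\log(2+|n|)$. Together with (21), this proves the lemma. ∎

**Construction of a solution.** For $z\in\mathbb C$, define a function of $\mathbf W$ by

$$e_z=\exp\{(z-\bar T)\xi-d\xi^2/2\}.$$

Given $(L,\eta)$, we have $\xi=\eta+\Delta/\nu$ and $S=\bar T+d\eta+t\Delta/\nu$. For real $z$, completing the square shows that tilting the law of $\Delta$ by $e_z$ gives $S$ the law $\mathcal N(z,t)$. By analytic continuation, for every bounded $f$ and complex $z$,

$$\mathbb E[e_zf(S)\mid L,\eta]=f_t(z)\,\mathbb E[e_z\mid L,\eta].\tag{22}$$

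Next choose a complex measure $\Omega$, depending on $L$, with $\int e_z\,\Omega(dz)=1$.

- If $d\ge0$, take $\Omega=\mathcal N(\bar T,d)$ on the real line.
- If $d=-b<0$, take $\Omega(dz)=(2\pi b)^{-1/2}e^{(z-\bar T)^2/2b}\,dy$ on the line $z=x_n+iy$, where $n=\lfloor\bar T\rfloor$.

In both cases the identity is a Gaussian integral. Put

$$g=\int\frac{F_t(z)}{\sigma_t(z)}\,e_z\,\Omega(dz).$$

We check that $\int(1+|F_t/\sigma_t|)\,|e_z|\,|\Omega|(dz)$ is square-integrable. If $d\ge0$, then $|F_t/\sigma_t|\le C(1+e^{-z})$ on the real line, so the integral is at most $C(1+e^{-T})$. If $d<0$, Lemma 3 bounds it by

$$C\exp\{C(1+|\bar T|)\log(2+|\bar T|)+|\xi|+b\xi^2/2\}.$$

This is square-integrable because $\xi\sim\mathcal N(0,1/\omega)$ is independent of the Gaussian variable $\bar T$, and $2b<\omega$.

Fubini's theorem and two applications of (22) now give

$$\mathbb E[g\,\sigma(S)\mid L,\eta]=\int F_t(z)\,\mathbb E[e_z\mid L,\eta]\,\Omega(dz)=\mathbb E[F(S)\mid L,\eta].$$

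So $\operatorname{Re}g$ solves (14).

**Every value is attained.** Let $z_0$ be a zero of $\sigma_t$. We have

$$\mathbb E[e_{z_0}\mid L]=\sqrt{\frac{\omega}{\omega+d}}\,\exp\Big\{\frac{(z_0-\bar T)^2}{2(\omega+d)}\Big\}\ne0.$$

Choose $C$ with $\mathbb P(|\bar T|\le C)>0$, and put

$$g_0=1(|\bar T|\le C)\,\operatorname{Re}\frac{e_{z_0}}{\mathbb E[e_{z_0}\mid L]}.$$

This function is square-integrable because $\omega+2d>0$. By (22), it solves (14) with $F=0$. Its mean is $\mathbb P(|\bar T|\le C)>0$. Adding multiples of $g_0$ to a solution therefore produces solutions with every mean. ∎

### C.5 Proof of Remark 2

We use the duality familiar from [15]. Consider the map

$$h\mapsto\big(\mathbb E[h\mid\mathbf Z,A=a],\ \mathbb E[h]\big)$$

from $L^2(\mathbf W\mid A=a)$ to $L^2(\mathbf Z\mid A=a)\times\mathbb R$. It is bounded because $\mathbb E[1/\mathbb P(A=a\mid\mathbf W)]<\infty$.

A pair orthogonal to its range yields $(q,\lambda)$ with $\mathbb E[1(A=a)q\mid\mathbf W]+\lambda=0$. If $\lambda\ne0$, then $-q/\lambda$ solves (2), contradicting Theorem 4(ii). If $\lambda=0$, then $q=0$ by the case $F=0$ of Appendix C.3.

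The range is therefore dense, so it contains points arbitrarily close to $(\mathbb E[Y\mid\mathbf Z,A=a],v)$. Adding a small constant to $h$ makes its mean exactly $v$. ∎
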